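# Optimal Finite Sample Tail Behavior of Multivariate Location Estimators Under Stretched Exponential Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best possible value of Zuo's finite sample tail performance measure (its lower limit, in the least favorable direction) is determined for populations lying between the light tailed and the heavy tailed ones. The population has a positive continuous density $f$ on $\mathbf R^d$ with $-\ln f(x)\sim g(x)^r$, where $0<r\le 1$ and $g$ is a convex gauge, not necessarily symmetric. Among translation equivariant estimators based on $n$ observations, which may depend on $g$ and $r$, the optimum is exactly
$$(\lfloor n/2\rfloor^{1/r}+\lceil n/2\rceil^{1/r})^r\approx n2^{r-1},$$
whatever the dimension and the gauge. For symmetric $g$ an explicit L-estimator attains it. For some skew $g$ (with $d,n\ge3$ and $r<1$) every optimal estimator must leave the convex hull of the sample. Among affine equivariant estimators the optimum is the analogous expression with $d+1$ parts, about $n(d+1)^{r-1}$. The two optima are also found exactly under a prescribed breakdown point and a prescribed halfspace depth, respectively. When $g$ is known and $r\in(0,1]$ is not, the best attainable fraction of the first optimum is $2/3+O(1/n)$.

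AMS Classification: Primary 62G35; Secondary 62H12, 62F10, 52A35.

Key words and phrases: Tail behavior, Weibull tails, equivariance, breakdown point, halfspace depth, multivariate L-estimators, gauge.

Short running title: Optimal tail behavior.

## 1 Introduction

Suppose that a location parameter $\theta\in\mathbf R^d$ is estimated by $T_n$ from $n$ independent copies of $X$. How rare can large errors be made when $n$ is fixed? Extending a univariate idea of Jurečková (1981), Zuo (2003) compared the halfspace tails of the estimator with those of one observation, through
$$B(T_n;u,a)=\frac{-\ln P_\theta(u'(T_n-\theta)>a)}{-\ln P_\theta(u'(X-\theta)>a)},\qquad |u|=1,\quad a\to\infty .$$
He proved that an estimator of halfspace depth at least $D/n$ scores at least $D$ for every population. The halfspace median therefore scores at least $\lceil n/(d+1)\rceil$. For L-estimators he treated two classes of populations: light tails, with $-\ln P(u'X>a)\sim ba^r$ and $r\ge1$, and power tails. The sample mean scores $n$ in the first class and $1$ in the second.

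Between these classes lie the stretched exponential tails, with $0<r<1$. Here the mean scores only $n^r$, while the guarantee from depth deteriorates with the dimension. We ask for the *best* score that an estimator can have in this range. The measure scales each direction by the tail of the population in that direction, so one would expect the answer to depend on the dimension and on the shape and skewness of the population.

For translation equivariant estimators it depends on none of them. If the population has a positive continuous density with $-\ln f\sim g^r$ for a convex gauge $g$, the best score in the least favorable direction is
$$\big(\lfloor n/2\rfloor^{1/r}+\lceil n/2\rceil^{1/r}\big)^r .$$
This runs from $\lceil n/2\rceil$, as $r\to0$, to the score $n$ of the mean at $r=1$. In the spherical case it is attained by minimizing $\sum|X_i-t|^{1+r}$, whose exponent exceeds that of the log-likelihood by one. The general case rests on a sharp intersection theorem for the balls of an arbitrary gauge (Theorem 3.1). It plays the role that the centerpoint theorem plays for halfspace depth, but its constant is free of the dimension.

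Section 2 describes the populations and gives two general bounds on the measure.

Section 3 treats translation equivariant estimators. It gives the optimum, examines whether L-estimators attain it, and finds the cost of a prescribed breakdown point and of not knowing $r$.

Section 4 gives the optimum for affine equivariant estimators, with or without a prescribed halfspace depth.

Section 5 discusses earlier work and the limits of the results. Proofs are in the Appendix.

## 2 The tail performance measure and two general bounds

An *estimator* is a Borel map $T_n:(\mathbf R^d)^n\to\mathbf R^d$ that is translation equivariant: $T_n(x^n+b)=T_n(x^n)+b$ for all samples $x^n=(x_1,\dots,x_n)$ and vectors $b$. It is *affine equivariant* if also $T_n(Ax^n)=AT_n(x^n)$ for nonsingular $A$. We take the true parameter to be $0$, write $F$ for the distribution of $X$, and study
$$B_*(T_n,F)=\liminf_{a\to\infty}\ \inf_{|u|=1}B(T_n;u,a),$$
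where $|\cdot|$ is the Euclidean norm. Throughout, $0<r\le1$ and $p=1/r$.

A *gauge* is a convex, positively homogeneous function $g:\mathbf R^d\to[0,\infty)$ that vanishes only at $0$. It is a norm if $g(-x)=g(x)$. Put $h(u)=\max\{u'x:g(x)\le1\}$, so that $g(x)=\max_{|u|=1}u'x/h(u)$.

**Definition 2.1** We write $F\in\mathcal W(g,r)$ if
$$\frac{-\ln P(u'X>a)}{(a/h(u))^r}\to1\quad\text{as }a\to\infty,\text{ uniformly in }|u|=1 .$$
We write $F\in\mathcal D(g,r)$ if $F$ has a positive continuous density $f$ with $-\ln f(x)/g(x)^r\to1$ as $|x|\to\infty$.

**Remark 2.1** (i) Suppose that $-a^{-r}\ln P(u'X>a)$ converges uniformly to some positive finite limit $b(u)$. By the union bound, the homogeneous extension of $b^{-1/r}$ is subadditive. It is thus the function $h$ of some gauge $g$, and $F\in\mathcal W(g,r)$. (ii) $\mathcal D(g,r)\subset\mathcal W(g,r)$. Indeed, the halfspace $\{u'x>a\}$ lies in $\{g>a/h(u)\}$ and contains a unit ball on which $g\le a/h(u)+O(1)$. (iii) The classes $\mathcal D(g,r)$ contain the elliptical exponential power distributions of index $r$, as well as arbitrarily skew distributions. □

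Our results are expressed through the constants
$$\beta_q(n,r)=\min\{(n_1^p+\dots+n_q^p)^{r}:\ n_l\ge0\text{ integers},\ n_1+\dots+n_q=n\}.$$
The minimum is attained by the *balanced* partition, whose parts differ by at most one. We have $nq^{r-1}\le\beta_q(n,r)\le n$, with equality on the left if $q$ divides $n$. Also, $\beta_q$ is nonincreasing in $q$, and $\beta_q(n+1,r)\le\beta_q(n,r)+1$.

**Lemma 2.1** *Let $F\in\mathcal W(g,r)$ and $B>0$. Suppose that for every $b\in(0,B)$ there is an $a_0$ such that*
$$\sum_{i=1}^n g(x_i)^r\ge b\,g(T_n(x^n))^r\quad\text{whenever }g(T_n(x^n))\ge a_0 .$$
*Then $B_*(T_n,F)\ge B$.*

Recall that $T_n$ has *replacement breakdown point* (RBP) at least $m/n$ at a sample if it stays bounded when any $m-1$ points of that sample are replaced arbitrarily (Donoho and Huber (1983)).

**Lemma 2.2** *For every estimator $T_n$, gauge $g$ and $k\in\{0,\dots,n\}$, there is a $t\in[0,1]$ such that, for all $r\in(0,1]$ and $F\in\mathcal D(g,r)$, the number $B_*(T_n,F)$ is finite and*
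$$t^rB_*(T_n,F)\le k,\qquad (1-t)^rB_*(T_n,F)\le n-k .$$
*If $T_n$ has RBP at least $(k+1)/n$ at every sample, one may take $t=0$.*

**Remark 2.2** (i) In the proof, $t$ is a limiting relative position of $T_n$ between a cluster of $n-k$ points and a distant cluster of $k$ points. (ii) For the sample mean, $t=k/n$ and $g(\bar x)^r\le n^{-r}\sum g(x_i)^r$. The two lemmas give $B_*=n^r$ on $\mathcal D(g,r)$. (iii) If $T_n$ is always a sample point, then $t\in\{0,1\}$, and $k=\lfloor n/2\rfloor$ gives $B_*\le\lceil n/2\rceil$ on $\mathcal D(g,r)$. This applies to the maximum likelihood estimator when $d=1$, $r<1$ and $f\propto\exp(-g^r)$. □

## 3 Optimal tail behavior of translation equivariant estimators

### 3.1 The optimal value

Lemma 2.1 leads to a geometric problem. We need a center of the sample that is close to *every* candidate parameter to which the sample is close in the $L^r$ sense. For $r=1$, Jensen's inequality shows that the mean is such a center. The following theorem is the sharp substitute for $r<1$.

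**Theorem 3.1** *For every gauge $g$, every $r\in(0,1]$ and all $x_1,\dots,x_n\in\mathbf R^d$, there is a point $t\in\mathbf R^d$ such that*
$$\sum_{i=1}^n g(x_i-\theta)^r\ \ge\ \beta_2(n,r)\,g(t-\theta)^r\qquad\text{for all }\theta\in\mathbf R^d. \tag{3.1}$$

The points satisfying (3.1) form a compact convex set. Let $T_n^{g,r}$ be the point of this set nearest to the sample mean in the Euclidean norm.

**Theorem 3.2** *For every $F\in\mathcal W(g,r)$ we have $B_*(T_n^{g,r},F)\ge\beta_2(n,r)$. For every $F\in\mathcal D(g,r)$,*
$$\max_{T_n}B_*(T_n,F)=\beta_2(n,r)=\big(\lfloor n/2\rfloor^{1/r}+\lceil n/2\rceil^{1/r}\big)^r,$$
*where the maximum is over all translation equivariant estimators.*

**Remark 3.1** (i) The competing estimators may use full knowledge of $F$, whereas $T_n^{g,r}$ uses only $r$ and the shape of $g$. (ii) By Lemma 2.1 and Theorem 3.2, the constant in (3.1) cannot be increased for any gauge in any dimension. □

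### 3.2 L-estimators and the convex hull

A multivariate L-estimator, in the sense of Zuo (2003), is a convex combination of the sample points with translation invariant weights. For symmetric gauges one of these is optimal.

**Theorem 3.3** *Let $g$ be a norm. The equation*
$$\sum_{i=1}^n g(x_i-t)^{r-1}(x_i-t)=0, \tag{3.2}$$
*in which terms with $x_i=t$ are read as $0$, has a solution, and every solution satisfies (3.1). Hence every estimator that solves (3.2) has $B_*\ge\beta_2(n,r)$ on $\mathcal W(g,r)$ and is optimal on $\mathcal D(g,r)$.*

For skew gauges, L-estimators can be far from optimal.

**Theorem 3.4** *Let $d\ge3$, $0<\eta\le1/d$ and*
$$g(x)=\max\{x^{(1)},\dots,x^{(d)},\,-\eta(x^{(1)}+\dots+x^{(d)})\},$$
*where the $x^{(l)}$ are the coordinates of $x$. If $T_n$ always lies in the convex hull of the sample and $F\in\mathcal D(g,r)$, then*
$$B_*(T_n,F)\le\beta_d(n,r)+nd(\eta d)^r .$$

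**Remark 3.2** (i) A solution of (3.2) is either a sample point or the weighted mean with weights proportional to $g(x_i-t)^{r-1}$. For the Euclidean norm it is the unique minimizer of $\sum|x_i-t|^{1+r}$. (ii) If $d,n\ge3$ and $r<1$, then $\beta_d(n,r)<\beta_2(n,r)$. For small $\eta$, therefore, every optimal estimator leaves the convex hull at some samples. (iii) For translation equivariant estimators, the conditions of Theorem 2.1 of Zuo (2003) amount to lying in the convex hull, and his Remark 2.1 suggests regarding other estimators as inadmissible. For the populations of Theorem 3.4 with small $\eta$, the tail measure itself favors such estimators. □

### 3.3 Prescribed breakdown point and unknown tail index

**Theorem 3.5** *Let $1\le m\le\lfloor(n+1)/2\rfloor$ and $F\in\mathcal D(g,r)$. Among estimators with RBP at least $m/n$ at every sample, the maximum of $B_*(T_n,F)$ is*
$$\min\{\beta_2(n,r),\ n-m+1\}.$$
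*An estimator depending only on $g$, $r$ and $m$ reaches this value throughout $\mathcal W(g,r)$.*

**Theorem 3.6** *Let $g$ be a gauge.*

(i) *There is an estimator, depending only on $g$, such that for all $r\in(0,1]$ and $F\in\mathcal W(g,r)$,*
$$B_*(T_n,F)\ \ge\ \frac{n2^r}{3}\ \ge\ \frac23\cdot\frac n{n+1}\,\beta_2(n,r).$$
*If $g$ is a norm and $3$ divides $n$, this holds for every estimator that equals the mean of $2n/3$ sample points nearest to it in the norm $g$.*

(ii) *For every estimator $T_n$ and every choice of $F_r\in\mathcal D(g,r)$, $0<r\le1$,*
$$\inf_{0<r\le1}\frac{B_*(T_n,F_r)}{\beta_2(n,r)}\ \le\ \frac23\cdot\frac{n+1}n .$$

**Remark 3.3** (i) By Theorem 3.5, a breakdown point of up to about $1-2^{r-1}$ costs nothing in tail performance. Beyond that, each further outlier to be resisted costs one unit. (ii) For the Euclidean norm, the least trimmed squares estimator (Rousseeuw (1984)) with coverage $2n/3$ has the property in Theorem 3.6(i). Trimming one third of the sample is thus, up to $O(1/n)$, a minimax response to an unknown $r\in(0,1]$. □

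## 4 Optimal tail behavior of affine equivariant estimators

The estimators of Section 3 use the shape of $g$. For affine equivariant estimators this knowledge turns out to be of no use, and the dimension reappears. For $1\le m\le\lceil n/(d+1)\rceil$ put
$$\gamma_m=\min_{0\le j\le d}\ \beta_{d+1-j}\big(n-j(m-1),\,r\big).$$
In particular $\gamma_1=\beta_{d+1}(n,r)$. Recall that a point has *halfspace depth* at least $m/n$ if every closed halfspace containing it contains at least $m$ sample points.

**Theorem 4.1** *Let $0<r\le1$ and $1\le m\le\lceil n/(d+1)\rceil$.*

(i) *There is an affine equivariant estimator, depending only on $r$ and $m$, that has halfspace depth at least $m/n$ at every sample and satisfies $B_*(T_n,F)\ge\gamma_m$ for every gauge $g$ and every $F\in\mathcal W(g,r)$.*

(ii) *Let $F\in\mathcal D(g,r)$. Every affine equivariant estimator has $B_*(T_n,F)\le\beta_{d+1}(n,r)$. If its halfspace depth is at least $m/n$ at every sample, then $B_*(T_n,F)\le\gamma_m$.*

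Let $HM_n$ be any affine equivariant version of the halfspace median, and put $D=\lceil n/(d+1)\rceil$. Its depth is at least $D/n$ (Donoho and Gasko (1992)), so $B_*\ge D$ by Theorem 4.1 of Zuo (2003). The term $j=d$ in $\gamma_D$ shows that this bound is nearly exact.

**Corollary 4.1** *For $F\in\mathcal D(g,r)$,*
$$D\le B_*(HM_n,F)\le n-d(D-1)\le D+d .$$

**Remark 4.1** (i) For large $n$, affine equivariance costs a factor $((d+1)/2)^{1-r}$. Insisting on maximal depth costs a further factor $(d+1)^r$. (ii) For $r=1$ the trade-off with depth is linear: $\gamma_m=n-d(m-1)$. (iii) For $n=100$, $d=3$ and $F\in\mathcal D(g,1/2)$, the values are as follows.

| Estimator | $B_*$ |
|---|---|
| sample mean | 10 |
| halfspace median | between 25 and 28 |
| best affine equivariant | 50 |
| best translation equivariant (attainable with RBP at least $0.3$) | $50\sqrt2\approx70.7$ |

□

## 5 Concluding Remarks

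The tail measure is due to Jurečková (1981), and its halfspace form to Zuo (2003). Its relation to the breakdown point was developed by He, Jurečková, Koenker and Portnoy (1990), Lopuhaä and Rousseeuw (1991), and Kušnier and Mizera (2001). These papers bound or evaluate the measure for given estimators or classes of estimators. To our knowledge its optimal value for $r<1$ had not been determined. The exponential Markov argument of Lemma 2.1 is the one that Jurečková and Zuo used for light tails.

Lemma 2.2 is a form of the classical two-point argument. In one dimension, estimators that are optimal at a *given* error or confidence level go back to Huber (1968); see also Gupta, Lee, Price and Valiant (2023). Compton and Valiant (2025) study when univariate two-point bounds are attainable up to polylogarithmic factors. For the present populations, Theorem 3.2 shows that one estimator attains the two-point exponent exactly, in all directions and in every dimension. The score in (3.2) grows like the logarithm of the tail, as does that of Catoni (2012) under a variance bound. The absence of any loss from skewness contrasts with the Fermat–Weber point of a gauge, whose breakdown point decreases with the skewness (Comăneci and Plastria (2023)).

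The proof of Theorem 4.1 follows the usual route to the centerpoint theorem, through Helly's theorem and clusters at the vertices of a simplex. Chen and Cherapanamjeri (2023) used the same two devices to exhibit a dimensional cost of affine equivariance in mean estimation under moment assumptions.

Our upper bounds require the density condition of $\mathcal D(g,r)$, and they concern the lower limit in the least favorable direction. Power tails, and tail indices that vary with the direction, are not covered. We make no claim about the efficiency of the optimal estimators, or about the cost of computing those defined by intersections of convex sets.

## Appendix: Proofs

We use without comment that $g^r$ is subadditive, and that for each $y$ there is a linear functional $J\le g$ with $J(y)=g(y)$. We also use that $y\mapsto(\sum y_i^r)^p$ is concave, hence superadditive, on $[0,\infty)^n$. The $\ell_p$ norm is written $\|\cdot\|_p$.

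**Proof of Lemma 2.1.** Given $\epsilon>0$, there are finitely many unit vectors $u_j$ with $\max_j u_j'x/h(u_j)\ge(1-\epsilon)g(x)$ for all $x$. The union bound gives $P(g(X)>s)\le\exp(-(1+o(1))s^r)$. Hence $K_c=E\exp(cg(X)^r)<\infty$ for $0<c<1$.

The event $u'T_n>a$ implies $g(T_n)>a/h(u)$. For large $a$ and all unit $u$, Markov's inequality therefore gives
$$P(u'T_n>a)\le P\Big(\sum_i g(X_i)^r\ge b\,(a/h(u))^r\Big)\le K_c^n\exp\big(-cb\,(a/h(u))^r\big).$$
Thus $B_*\ge cb$. Let $c\uparrow1$ and $b\uparrow B$. □

All the upper bounds come from the following observation.

**Lemma A.1** *Let $F\in\mathcal D(g,r)$, $|u|=1$, $\tau>0$ and $c\ge0$. Suppose that along a sequence $R\to\infty$ there are Borel sets of samples, with Lebesgue measures bounded away from $0$, on which $u'T_n>\tau R$ and $\sum g(x_i)^r\le cR^r+O(1)$. Then $B_*(T_n,F)\le c\,h(u)^r/\tau^r$.*

**Proof.** For $\epsilon>0$ we have $f\ge\exp(-(1+\epsilon)g^r-C_\epsilon)$ everywhere. Hence $-\ln P(u'T_n>\tau R)\le(1+\epsilon)cR^r+O(1)$. On the other hand, $-\ln P(u'X>\tau R)\sim(\tau R/h(u))^r$. □

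**Proof of Lemma 2.2.** Let $v\ne0$ maximize $g(-x)/g(x)$, and call the maximum $\sigma\ge1$. Choose $w$ with $w'x\le g(-x)$ for all $x$ and equality at $v$. Then also $w'x\le\sigma g(x)$, with equality at $v$. Put $u=w/|w|$ and rescale $v$ so that $u'v=1$. The two inequalities give
$$u'v=1,\qquad g(v)h(u)=1,\qquad g(-v)h(-u)=1. \tag{A.1}$$

Let $U_1,\dots,U_n$ be independent and uniform on the unit ball, and put
$$Z_R=R^{-1}u'T_n(U_1+Rv,\dots,U_k+Rv,U_{k+1},\dots,U_n).$$
Along some sequence $R\to\infty$, the variables $\min\{1,\max\{0,Z_R\}\}$ converge in distribution. Let $t$ be a point in the support of the limit. It does not depend on $r$ or $F$. If the RBP is at least $(k+1)/n$ at every sample, then $Z_R\to0$ and $t=0$.

If $0<\tau<t$, then $P(Z_R>\tau)$ is eventually bounded away from $0$. The corresponding samples satisfy $\sum g(x_i)^r\le kg(v)^rR^r+O(1)$. Lemma A.1 and (A.1) give $B_*\le k/\tau^r$.

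If $0<\tau<1-t$, then $P(1-Z_R>\tau)$ is eventually bounded away from $0$. Translate the corresponding samples by $-Rv$. They then satisfy $-u'T_n>\tau R$ and $\sum g(x_i)^r\le(n-k)g(-v)^rR^r+O(1)$. Hence $B_*\le(n-k)/\tau^r$.

At least one of the two cases occurs, and the lemma follows. □

The next lemma is the main step for Theorems 3.1 and 3.6. If a family of $g$-balls has no common point, this is witnessed by a weighted average of distances. The lemma says that the witness survives when the distances are truncated at levels that are, on average, only twice its size.

**Lemma A.2** *Let $g$ be a gauge and $\rho:\mathbf R^d\to[0,\infty)$. Suppose that no point $t$ satisfies $g(t-\theta)\le\rho(\theta)$ for all $\theta$. Then there are finitely many points $\theta_j$, weights $\lambda_j>0$ with sum $1$, and numbers $M_j\ge a_j>\rho(\theta_j)$ such that, with $\kappa=\sum\lambda_ja_j$,*
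$$\sum_j\lambda_jM_j=2\kappa\qquad\text{and}\qquad\sum_j\lambda_j\min\{g(x-\theta_j),M_j\}\ge\kappa\quad\text{for all }x\in\mathbf R^d. \tag{A.2}$$

**Proof.** The balls $\{t:g(t-\theta)\le\rho(\theta)\}$ are compact, so finitely many of them have empty intersection. For this finite family, let $t$ minimize the coercive convex function $\max_j\{g(t-\theta_j)-\rho(\theta_j)\}$. The minimum is positive.

At a minimizer, $0$ is a convex combination of subgradients of the terms attaining the maximum. Keep only the indices with positive weight. We obtain weights $\lambda_j$ and linear functionals $J_j\le g$ with
$$J_j(t-\theta_j)=g(t-\theta_j)=:a_j>\rho(\theta_j),\qquad\sum_j\lambda_jJ_j=0 .$$
For all $x$ and all $j,l$ we then have
$$\sum_j\lambda_jJ_j(x-\theta_j)=\kappa, \tag{A.3}$$
$$J_j(x-\theta_l)+J_l(x-\theta_j)\le J_j(x-\theta_j)+J_l(x-\theta_l). \tag{A.4}$$
Indeed, both relations hold at $x=t$, and in each the difference of the two sides does not depend on $x$.

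Put $\bar\theta=\sum\lambda_l\theta_l$ and
$$M_j=\kappa+J_j(\bar\theta-\theta_j).$$
By (A.3), $\sum\lambda_jM_j=2\kappa$. Moreover,
$$M_j-a_j=\kappa-J_j(t-\bar\theta)=\sum_l\lambda_l\{g(t-\theta_l)-J_j(t-\theta_l)\}\ge0 .$$

Now fix $x$. Let $S=\{j:g(x-\theta_j)>M_j\}$ and
$$\eta=\sum_{j\in S}\lambda_j,\qquad U=\sum_{j\in S}\lambda_jJ_j(x-\theta_j),\qquad V=\sum_{j\notin S}\lambda_jg(x-\theta_j).$$
By (A.3), $U+V\ge\kappa$. Consider
$$W=\sum_{j\in S}\lambda_jJ_j(x-\bar\theta)=\sum_{j\in S}\sum_l\lambda_j\lambda_lJ_j(x-\theta_l).$$
The terms with $l\notin S$ sum to at most $\eta V$, since $J_j\le g$. The terms with $l\in S$ sum to at most $\eta U$, by symmetrizing in $(j,l)$ and applying (A.4). Thus $W\le\eta(U+V)$. Since $\sum_{j\in S}\lambda_jM_j=\eta\kappa+U-W$, we get
$$\sum_j\lambda_j\min\{g(x-\theta_j),M_j\}=V+\eta\kappa+U-W\ge\eta\kappa+(1-\eta)(U+V)\ge\kappa .\qquad\square$$

**Proof of Theorem 3.1.** Write $\beta=\beta_2(n,r)$ and $\rho(\theta)=\beta^{-p}(\sum_ig(x_i-\theta)^r)^p$. Suppose that the theorem fails, and apply Lemma A.2. Let $y_{1j}\le\dots\le y_{nj}$ be the ordered values of $g(x_i-\theta_j)$, $1\le i\le n$, and put $\bar y_i=\sum_j\lambda_jy_{ij}$.

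Sum the inequality in (A.2) over the sample points. For $1\le s\le n$ this gives
$$n\kappa\le\sum_j\lambda_j\Big(\sum_{i\le s}y_{ij}+(n-s)M_j\Big)=\sum_{i\le s}\bar y_i+2(n-s)\kappa .$$
Since $\bar y_i\ge0$, it follows that
$$\sum_{i\le s}\bar y_i\ge(2s-n)_+\,\kappa=\sum_{i\le s}y_i^*,\qquad y_i^*=\kappa\,\mathbf I(i>\lfloor n/2\rfloor)+\kappa\,\mathbf I(i>\lceil n/2\rceil). \tag{A.5}$$

Let $\omega_i=(n-i+1)^p-(n-i)^p$, a positive nonincreasing sequence. If $0=y_0\le y_1\le\dots\le y_n$, then $(y_1,\dots,y_n)$ is the sum over $i$ of $y_i-y_{i-1}$ times the indicator vector of $\{i,\dots,n\}$. Superadditivity gives
$$\Big(\sum_{i=1}^ny_i^r\Big)^p\ge\sum_{i=1}^n(y_i-y_{i-1})(n-i+1)^p=\sum_{i=1}^n\omega_iy_i .$$
Apply this for each $j$, and then use (A.5) and summation by parts:
$$\beta^p\sum_j\lambda_j\rho(\theta_j)\ge\sum_i\omega_i\bar y_i\ge\sum_i\omega_iy_i^*=\kappa\big(\lceil n/2\rceil^p+\lfloor n/2\rfloor^p\big)=\beta^p\sum_j\lambda_ja_j .$$
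This contradicts $a_j>\rho(\theta_j)$. □

**Proof of Theorem 3.2.** The set $C(x^n)$ of solutions of (3.1) moves with translations of the sample, and so does $T_n^{g,r}$. The graph of $C$ is closed, so the distance from the sample mean to $C(x^n)$ is lower semicontinuous. Hence $T_n^{g,r}$ has a Borel graph and is Borel. The lower bound now follows from (3.1) with $\theta=0$ and Lemma 2.1.

For the upper bound, apply Lemma 2.2 with $k=\lfloor n/2\rfloor$:
$$B_*^p=tB_*^p+(1-t)B_*^p\le k^p+(n-k)^p .\qquad\square$$

**Proof of Theorem 3.3.** For $\epsilon>0$, let $w_i(t)=(g(x_i-t)+\epsilon)^{r-1}$. By Brouwer's theorem, the map $t\mapsto\sum w_i(t)x_i/\sum w_i(t)$ has a fixed point in the convex hull of the sample. The function $(g(y)+\epsilon)^{r-1}y$ extends continuously to $(y,\epsilon)=(0,0)$ with value $0$. So any limit point of these fixed points, as $\epsilon\to0$, solves (3.2).

Let $t$ be a solution and $\theta\ne t$. After translating and scaling, we may assume that $t=0$ and $g(\theta)=1$. Choose a linear $J$ with $|J|\le g$ and $J(\theta)=1$. Put
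$$b_i=g(x_i),\qquad s_i=J(x_i),\qquad z_i=b_i^{r-1}s_i,\qquad y_i=g(x_i-\theta),$$
with $z_i=0$ if $b_i=0$. Then $\sum z_i=0$, $|s_i|\le b_i$, $s_i\ge1-y_i$ and $b_i\le1+y_i$.

If $s_i\le0$, then $|z_i|^p\le|s_i|$. Hence $y_i\ge1+|z_i|^p$, that is, $y_i^r\ge\|(1,|z_i|)\|_p$.

If $s_i>0$, we claim that $y_i^r\ge1-z_i$. This is clear if $y_i\ge1$. Otherwise $z_i\ge(1-y_i)(1+y_i)^{r-1}$, so it suffices to show that
$$(1-y^r)(1+y)^{1-r}\le1-y\qquad(0\le y\le1).$$
We have $(1+y)^{1-r}\le1+(1-r)y$, and for $y>0$,
$$(1-y^r)(1+(1-r)y)-(1-y)=y\{2-r-y^{r-1}-(1-r)y^r\}.$$
The function $y^{r-1}+(1-r)y^r$ is nonincreasing on $(0,1]$ and equals $2-r$ at $1$. So the right side is at most $0$, and the claim holds.

Let $k$ be the number of indices with $s_i>0$, and let $Z=\sum_{s_i>0}z_i=\sum_{s_i\le0}|z_i|$. The triangle inequality in $\ell_p$ gives
$$\sum_iy_i^r\ge\|(n-k,Z)\|_p+(k-Z)_+\ge\|(n-k,k)\|_p\ge\beta_2(n,r).$$
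This is (3.1). The last assertion follows from Lemma 2.1 and Theorem 3.2. □

**Proof of Theorem 3.4.** Let $n_1,\dots,n_d$ be the balanced partition of $n$. For $0<\delta<1$, put
$$c_l=n_l+n(\eta d)^r,\qquad \tau_l=(1-\delta)c_l^p/\|c\|_p^p .$$
Consider the samples having, for each $l$, a specified set of $n_l$ points in the unit ball about $Re_l$, where $e_l$ is the $l$th coordinate vector. The coordinates of $T_n$ sum to at least $R-\sqrt d$. For large $R$, some coordinate $l$ therefore exceeds $\tau_lR$. Along a sequence $R\to\infty$, one fixed $l$ does so on at least a fraction $1/d$ of these samples.

Translate them by $-R\theta$, where $\theta=\sum_{j\ne l}e_j$. The $l$th coordinate of $T_n$ is unchanged. We have $h(e_l)=1$, $g(e_l-\theta)=1$, and $g(e_j-\theta)=\eta(d-2)$ for $j\ne l$. Lemma A.1 gives
$$B_*\le c_l/\tau_l^r=\|c\|_p/(1-\delta)^r .$$
Let $\delta\to0$, and note that $\|c\|_p\le\beta_d(n,r)+nd(\eta d)^r$. □

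**Proof of Theorem 3.5.** The upper bound follows from Theorem 3.2 and from Lemma 2.2 with $k=m-1$ and $t=0$.

For the construction, let $N=n-m+1$, so that $N>m-1$. Among the closed Euclidean balls that are centered at a sample point and contain at least $N$ sample points, take a smallest one, breaking ties by index. Let $y$ be its center and $\varrho$ its radius. Put $\varrho_0=\varrho+2$ and $\varrho_{j+1}=\varrho_j^2$.

At most $m-1$ points lie outside the ball. So there is a first $j\le m-1$ for which no sample point satisfies $\varrho_j<|x_i-y|\le\varrho_{j+1}$. Write $s=\varrho_j$, $I=\{i:|x_i-y|\le s\}$ and $n'=|I|\ge N$. Let $T_n$ be $T_{n'}^{g,r}$ applied to the points indexed by $I$. This is Borel and translation equivariant. By (3.1) with $\theta=y$, we have $|T_n-y|\le Cs$, where $C$ depends only on $g$, $n$ and $r$.

Suppose that at most $m-1$ points of a given sample are replaced. Then $\varrho$ is at most the diameter of the original sample, and the ball contains an original point. So $y$, $s$ and $T_n$ stay bounded, and the RBP is at least $m/n$.

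It remains to check the hypothesis of Lemma 2.1. Let $0<b<\min\{\beta_2(n,r),N\}$ and $a=g(T_n)$. For $i\in I$ we have $g(x_i)\ge a-g(T_n-x_i)\ge a-C's$, for a constant $C'$. Choose $\epsilon\in(0,1/C')$ with $N(1-C'\epsilon)^r\ge b$.

If $s\le\epsilon a$, the points indexed by $I$ already give $\sum g(x_i)^r\ge ba^r$.

If $s>\epsilon a$, then every $i\notin I$ has $|x_i|\ge s^2-Cs-|T_n|$. Since $|T_n|=O(a)$, this forces $g(x_i)\ge a$ once $a$ exceeds a constant. Then
$$\sum_ig(x_i)^r\ge\{\beta_2(n',r)+n-n'\}a^r\ge\beta_2(n,r)a^r\ge ba^r .\qquad\square$$

**Proof of Theorem 3.6.** (i) We first find a point $t$ such that, for every $\theta$ and with $a=g(t-\theta)$,
$$\sum_i\min\{g(x_i-\theta),2a\}\ge 2na/3 . \tag{A.6}$$
For fixed $\theta$, the left side is bounded and concave in $a$. So the numbers $a\ge0$ satisfying (A.6) form an interval $[0,\rho(\theta)]$. If the required $t$ does not exist, apply Lemma A.2 to this $\rho$. Since $M_j\ge a_j>\rho(\theta_j)$,
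$$\sum_i\min\{g(x_i-\theta_j),M_j\}\le\frac{a_j+M_j}{2a_j}\sum_i\min\{g(x_i-\theta_j),2a_j\}<\frac n3(a_j+M_j).$$
Averaging with the weights $\lambda_j$ and using (A.2) gives $n\kappa<n\kappa$, a contradiction.

The solutions $t$ form a compact convex set with closed graph, and we select one as in Theorem 3.2. For $a>0$ we have $y^r\ge(2a)^{r-1}\min\{y,2a\}$. Thus (A.6) implies $\sum g(x_i-\theta)^r\ge(n2^r/3)a^r$ for all $r\in(0,1]$, and Lemma 2.1 applies. The second inequality in (i) follows from $\beta_2(n,r)\le2^{r-1}(n+1)$.

Next let $g$ be a norm, and let $t$ be the mean of a set $I$ of $2n/3$ sample points nearest to $t$. We verify (A.6). Normalize so that $t=0$ and $g(\theta)=1$, and put $s=\max_{i\in I}g(x_i)$ and $y_i=g(x_i-\theta)$. By convexity, $\sum_{i\in I}y_i\ge2n/3$. Also $y_i\le s+1$ on $I$, and $y_i\ge s-1$ off $I$. If $s\le1$, the points in $I$ give (A.6). If $s\ge3$, the points off $I$ give it. If $1<s<3$, then
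$$\sum_i\min\{y_i,2\}\ge\frac2{s+1}\cdot\frac{2n}3+\frac n3(s-1)=\frac{2n}3+\frac n3\cdot\frac{(s-1)^2}{s+1}\ge\frac{2n}3 .$$

(ii) Call the infimum $c$. Theorem 3.2 gives $c\le1$, and we may assume $c>0$. Apply Lemma 2.2 with $k=\lceil cn/2\rceil-1$. Since $\beta_2(n,r)\ge n/2$, we get $t^rcn/2\le k<cn/2$ for all $r$. Letting $r\to0$ shows that $t=0$. The second inequality of the lemma, at $r=1$, now gives
$$cn\le n-k\le n+1-cn/2,$$
which is the assertion. □

**Proof of Theorem 4.1.** (i) Let $C(x^n)$ be the set of points $t$ such that, for every nonconstant affine function $\ell$,
$$\text{(a)}\quad\ell(t)\le\gamma_m^{-p}\Big(\sum_i\ell(x_i)_+^r\Big)^p,\qquad\text{(b)}\quad\ell(t)\le\text{the }m\text{th largest of }\ell(x_1),\dots,\ell(x_n).$$
Each condition defines a closed halfspace, and finitely many of those in (b) confine $t$ to a bounded set.

Suppose that $C(x^n)$ is empty. By compactness and Helly's theorem, at most $d+1$ of the halfspaces, say $\{\ell_l\le\rho_l\}$, already have empty intersection. By Farkas' lemma, a nonnegative combination of the functions $\ell_l-\rho_l$ is a positive constant; discard those with coefficient zero. Both conditions are preserved when $\ell$ is multiplied by a positive number, and (b) is preserved when a constant is added to $\ell$. We may therefore assume that
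$$\rho_l=0\ \text{ for the conditions of type (b)},\qquad\sum_l\ell_l\equiv1,\qquad\sum_l\rho_l<1 .$$

Let $j$ be the number of conditions of type (b). Each of their functions is positive at no more than $m-1$ sample points. So there are $n'=n-j(m-1)\ge1$ sample points at which the functions of type (a) sum to at least $1$. In particular, the number $q$ of these functions satisfies $1\le q\le d+1-j$.

For each of the $n'$ points, choose a probability vector $(y_{il})_l$, indexed by the conditions of type (a), with $y_{il}\le\ell_l(x_i)_+$. The function $\sum_l(\sum_iy_{il}^r)^p$ is concave on a product of simplices, so it is minimized at a vertex. Its value at a vertex is $\sum_ln_l^p$ for some partition of $n'$ into $q$ parts. Hence
$$\gamma_m^p\sum_l\rho_l\ge\beta_q(n',r)^p\ge\beta_{d+1-j}(n',r)^p\ge\gamma_m^p,$$
which contradicts $\sum\rho_l<1$.

Thus $C(x^n)$ is nonempty, compact and convex. It is affine equivariant and has closed graph. Let $T_n$ be its centroid within its affine hull. This estimator is affine equivariant. It is Borel, since $C$ is a Borel map into the compact convex sets and the centroid is continuous on those of each fixed dimension. By (b), its depth is at least $m/n$.

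Given a gauge $g$ and $T_n\ne0$, apply (a) to a linear $J\le g$ with $J(T_n)=g(T_n)$. This yields $\gamma_mg(T_n)^r\le\sum g(x_i)^r$, and Lemma 2.1 completes the proof of (i).

(ii) Fix $j\in\{0,\dots,d\}$, with $j=0$ if no depth is assumed, and put $q=d+1-j$. Let $n_1,\dots,n_q$ be the balanced partition of $n-j(m-1)$, and let $n_l=m-1$ for $q<l\le d+1$. Split $\{1,\dots,n\}$ into sets $I_l$ of sizes $n_l$. Let $\ell_1,\dots,\ell_{d+1}$ be the barycentric coordinates of a simplex. For $0<\delta<1/(d+1)$, let $E$ be the nonempty bounded open set of samples with
$$|\ell_l(x_i)-\mathbf I(i\in I_l)|<\delta\quad\text{for all }i,l .$$
On $E$, the depth assumption gives $\ell_l(T_n)\le\delta$ for $l>q$. Hence $\sum_{l\le q}\ell_l(T_n)\ge1-j\delta$.

Take $u$, $v$ and $\sigma$ as in (A.1). For $l\le q$, put
$$c_l=n_l+n(\sigma\delta)^r,\qquad\tau_l=(1-(d+1)\delta)\,c_l^p/\|c\|_p^p .$$
Since $\sum\tau_l<1-j\delta$, there is an $l\le q$ such that $\ell_l(T_n)>\tau_l$ on a set $E'\subset E$ of positive measure.

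Choose a linear map $L$ into $u^\perp$ that is injective on the kernel of the linear part of $\ell_l$. Then $A_R(x)=R\,\ell_l(x)v+Lx$ is an invertible affine map, with Jacobian proportional to $R$. Apply it to every point of every sample in $E'$. The measure of the resulting set of samples is proportional to $R^n$. On that set, affine equivariance gives $u'T_n>\tau_lR$, while
$$\sum_ig(A_Rx_i)^r\le R^r\sum_ig(\ell_l(x_i)v)^r+O(1)\le c_l\,g(v)^rR^r+O(1).$$
By Lemma A.1 and (A.1),
$$B_*\le c_l/\tau_l^r=\|c\|_p/(1-(d+1)\delta)^r .$$
Letting $\delta\to0$ gives $B_*\le\beta_{d+1-j}(n-j(m-1),r)$, as required. □

## References

[1] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48** 1148–1185.

[2] Chen, Z., and Cherapanamjeri, Y. (2023). Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

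[3] Comăneci, A., and Plastria, F. (2023). Breakdown points of Fermat–Weber problems under gauge distances. arXiv:2306.13424.

[4] Compton, S., and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[5] Donoho, D. L., and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20** 1803–1827.

[6] Donoho, D. L., and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann* 157–184. Wadsworth, Belmont, CA.

[7] Gupta, S., Lee, J. C. H., Price, E., and Valiant, P. (2023). Minimax-optimal location estimation. *Advances in Neural Information Processing Systems* **36**.

[8] He, X., Jurečková, J., Koenker, R., and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* **58** 1195–1214.

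[9] Huber, P. J. (1968). Robust confidence limits. *Z. Wahrscheinlichkeitstheorie verw. Geb.* **10** 269–278.

[10] Jurečková, J. (1981). Tail-behavior of location estimators. *Ann. Statist.* **9** 578–585.

[11] Kušnier, J., and Mizera, I. (2001). Tail behavior and breakdown properties of equivariant estimators of location. *Ann. Inst. Statist. Math.* **53** 244–261.

[12] Lopuhaä, H. P., and Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.* **19** 229–248.

[13] Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* **79** 871–880.

[14] Zuo, Y. (2003). Finite sample tail behavior of multivariate location estimators. *J. Multivariate Anal.* **85** 91–105. (Statement numbers refer to the manuscript revised in April 2000.)
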